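# Optimal Innovation Portfolios under Exponential Demand Growth: No Lock-In and Probability Matching for Gaussian Experience Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

An investor who chooses among technologies on experience curves must decide how much to spend on those that are currently losing. Gittins index theory answers this question for constant demand, but it does not apply when demand grows. We study the long-run behavior of every optimal strategy under exponential demand growth. Technologies are independent, and their log-costs are Gaussian random walks in log cumulative deployment. Learning exponents lie in $[0,1)$ and are known or have priors supported on intervals. We assume that the minimal expected cost is finite and that the largest exponent is unique.

We prove three results. First, the technology with the largest exponent takes the market almost surely, whereas lock-in can occur under polynomial growth of any degree. Second, an explicit inequality identifies the *viable* challengers. If there is one, the share of spending that goes to challengers equals, up to logarithmic factors, the forecast probability that one of them would undercut the leader at full market scale. Third, viable challengers are never abandoned, and their deployment grows at least as an explicit power of market size. With two technologies, or with a discount rate above an explicit multiple of the growth rate, this power is exact and the matching law holds for each viable challenger separately.

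## 1 Introduction

The cost of a technology tends to fall as a power of its cumulative deployment (Wright, 1936; Lafond et al., 2018). Buying a technology therefore strengthens its lead, and a better technology that starts late may never catch up. Two questions have accompanied this observation since Arthur (1989) and Cowan (1991). Can an optimizing investor become locked into the wrong technology? And how much should that investor spend on the technologies that are behind?

Baumgärtner, Köhler-Schindler and Pless (2025), henceforth BKP, formulate the choice among stochastic experience curves as a Multi-Armed Bandit (MAB) problem and compute its Gittins index. They assume constant demand and known learning exponents, and list the removal of each assumption as future work. Growth is the empirically common case: in the data behind the cost model, cumulative production rises roughly exponentially (Lafond et al., 2018). It also breaks the method. When demand grows exponentially, the discount factor on the $q$-th unit is a power of $q$, and the index theorem requires geometric discounting (Berry and Fristedt, 1985).

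In this paper, we show that optimal strategies in a growing market nevertheless obey a simple law. We consider independent Gaussian experience curves with possibly unknown exponents, one of which is strictly the largest. Every optimal strategy eventually makes that technology the market leader. If at least one challenger is viable, in the sense of inequality (3) below, then

$$
\frac{\text{spending on challengers}}{\text{total spending}}\;\asymp\;\mathbb P\big(\text{some challenger would undercut the leader at full market scale}\big).
$$

Here $\asymp$ hides powers of the logarithm of market size, and the probability is the investor's own forecast. Both sides decay as a power of market size, which we compute.

The spending in question is a vanishing fraction of total cost, so approximating the value function to leading order does not determine it. We instead compare an optimal strategy with exact rearrangements of itself. The key step is a staged trial that scales a challenger up to the whole market and stops as soon as its cost falls behind schedule. Near the break-even point, its expected cost is comparable to that of a single doubling.

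### 1.1 Related Technology Choice and Bandit Literature

Rothschild (1974) and Brezzi and Lai (2000) show that optimal bandit strategies with geometric discounting can settle on an inferior arm. Cowan (1991) establishes this for technologies with increasing returns, and Karp and Lee (2001) study how patience affects technology choice under learning by doing. Way et al. (2019) analyze one- and two-period portfolios of experience curves, in which diversification is driven by risk aversion. Our investor is risk-neutral. BKP treat the infinite-horizon problem, and Noba et al. (2026) compute indices when investments carry random commitment periods. Both discount exponentially in the amount allocated.

Hutter (2002) shows that Bayes-optimal agents with an unbounded effective horizon asymptotically attain the optimal value in ergodic environments. The idea that a lengthening horizon restores learning is therefore not new, but that result neither covers experience curves nor gives allocation rates. Lai and Robbins (1985) find logarithmic rates for asymptotically efficient rules on arms with independent, identically distributed rewards. Our rates are polynomial and concern exactly optimal strategies.

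Probability matching is familiar as a sampling heuristic (Thompson, 1933) and as the log-optimal betting rule (Kelly, 1956). Here it follows from expected cost minimization, and it governs money spent. The relevant forecasts are of the kind developed by Farmer and Lafond (2016). Our proofs borrow the interchange idea of Gittins and Jones (1974) and Varaiya et al. (1985), and the use of linear barriers from branching Brownian motion (Bramson, 1978).

### 1.2 Summary of Contributions

We make four contributions within the model of Section 2.

1. Exponential growth rules out lock-in, while polynomial growth does not (Theorem 1 and Proposition 2).
2. If some challenger is viable, the challengers' total spending share matches their forecast probability of success up to logarithmic factors (Theorem 3).
3. Viable challengers grow at least as explicit powers of market size, and we find the exact exponent of total spending on challengers (Theorem 4).
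4. For known learning exponents, a closed-form index strategy attains these powers (Corollary 5).

There are three caveats. The results are asymptotic. Our noise accumulates per doubling of experience, whereas in BKP it accumulates per unit. Finally, with three or more technologies, our upper bounds for individual challengers in general need a lower bound on the discount rate. The lower bounds and the totals do not.

### 1.3 Outline

Section 2 states the problem and Section 3 the results. Section 4 gives a numerical illustration, and Section 5 discusses implications. Appendix A lists the assumptions and Appendix B contains the proofs.

## 2 A Portfolio Optimization Problem with Growing Demand

### 2.1 Technology Cost Evolution

There are $d\ge2$ perfectly substitutable technologies. Technology $i$ starts with experience $z_i\in\{1,2,\dots\}$. At experience $z\ge z_i$, its next unit costs

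$$
C_i(z)=c_i\,(z/z_i)^{-\omega_i}\exp\big(\sigma_iB_i(\log(z/z_i))\big). \tag{1}
$$

The constants $c_i,\sigma_i>0$ are known, and $B_i$ is a standard Brownian motion. The exponent $\omega_i$ has a prior $\nu_i$ whose support is an interval $[\underline\omega_i,\overline\omega_i]\subset[0,1)$. A one-point interval means that the exponent is known. All exponents and Brownian motions are independent.

If experience grows exponentially at rate $r$, annual changes in log-cost are independent $\mathcal N(-\omega_ir,\sigma_i^2r)$ variables given $\omega_i$. This is the basic model of Lafond et al. (2018) in the regime of their data, which is why we let the noise run in log experience. As in BKP, the cost of an idle technology does not change.

### 2.2 Objective Function

Cumulative demand starts at $q_0=\sum_iz_i$ and grows exponentially at rate $g>0$. Costs are discounted at rate $\alpha>0$. We index decisions by cumulative demand $q=q_0,q_0+1,\dots$. Step $q$ occurs at date $g^{-1}\log(q/q_0)$, so its discount factor is proportional to

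$$
\beta(q)=q^{-\rho},\qquad \rho=\alpha/g .
$$

Let $Z_i(q)$ be the experience of technology $i$ at step $q$, so that $\sum_iZ_i(q)=q$. The investor's information $\mathcal F_q$ consists of the costs $C_i(z)$ at integers $z\le Z_i(q)$. A strategy chooses an $\mathcal F_q$-measurable technology $I(q)$, builds one unit of it, and pays $C(q)=C_{I(q)}(Z_{I(q)}(q))$. It is *optimal* if it minimizes the expectation of

$$
J=\sum_{q\ge q_0}\beta(q)\,C(q). \tag{2}
$$

We assume throughout that some strategy has $\mathbb E J<\infty$. It suffices that $\rho>1-\underline\omega_i+\sigma_i^2/2$ for one $i$.

Experience levels and current costs determine the posteriors. The problem is thus a Markov decision problem with a Borel state space, finitely many actions and nonnegative costs. Such a problem has an optimal strategy and satisfies Bellman's equation (Bertsekas and Shreve, 1978, Chapter 9).

## 3 Optimal Strategies for Innovation Bandits in Growing Markets

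Write

$$
T_i(z)=\sum_{y=z_i}^{z-1}C_i(y),\qquad S_i(q)=T_i(Z_i(q)),\qquad S(q)=\sum_iS_i(q).
$$

Thus $S_i(q)$ is the undiscounted spending on technology $i$ before step $q$. We write $f\lesssim f'$ if $f\le(\log q)^Kf'$ for all large $q$, where $K$ is finite and may be random. We write $f\asymp f'$ if this holds in both directions.

Let $\mathcal E$ be the event that $\omega_1>\omega_i$ for all $i\neq1$. Since labels are arbitrary, statements on $\mathcal E$ cover every outcome with a unique largest exponent. The investor need not know that $\mathcal E$ holds. We call technologies $i\ne1$ *challengers* and write $\ell(q)=C_1(Z_1(q))$.

### 3.1 Growth and Lock-In

Optimal spending keeps pace with the technology that is best in hindsight.

**Theorem 1 (No lock-in).** *Under every optimal strategy, almost surely, $S(q)\lesssim T_i(q)$ for every $i$. Almost surely on $\mathcal E$, every challenger satisfies*

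$$
Z_i(q)\le q^{(1-\omega_1)/(1-\omega_i)+o(1)},
$$

*and hence $Z_1(q)/q\to1$.*

*Proof.* See Appendix B.3. ∎

The theorem holds however large the discount rate or the initial handicap of technology 1. Polynomial growth gives no such guarantee. For a known exponent, define the *effective exponent*

$$
\omega_i^*=\omega_i-\sigma_i^2+\sigma_i\sqrt{\sigma_i^2+2(1-\omega_i)} .
$$

It is the root in $(\omega_i,1)$ of $(\omega_i^*-\omega_i)^2=2\sigma_i^2(1-\omega_i^*)$, and it tends to $\omega_i$ as $\sigma_i\to0$.

**Proposition 2 (Lock-in under polynomial growth).** *Suppose instead that cumulative demand is proportional to the $s$-th power of time, with $s\ge1$, so that $\beta(q)=\exp(-aq^{1/s})$ for some $a>0$. Let $d=2$, and let the exponents be known with*

$$
(1-1/s)\,\omega_1^*<\omega_2<\omega_1 .
$$

*Set $c_2=z_2^{-\omega_2}$ and hold all other parameters fixed. The probability that an optimal strategy ever builds technology 1 tends to zero as $z_2\to\infty$.*

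*Proof.* See Appendix B.9. ∎

### 3.2 Probability Matching

Define

$$
p_i(q)=\mathbb P\big(C_i(q)\le\ell(q)\,\big|\,\mathcal F_q\big).
$$

This is the forecast probability that challenger $i$ would undercut the leader's current cost if its experience equaled that of the whole market. It accounts for both noise and parameter uncertainty.

We call challenger $i$ *viable* if

$$
\overline\omega_i>\omega_1-\sigma_i\sqrt{2(1-\omega_1)}, \tag{3}
$$

and *hopeless* if the reverse strict inequality holds. Some statements about individual challengers use the constant

$$
\rho_i=2+\Big(\frac{\sigma_1}{\sigma_i}+\frac{\sigma_1}{\sqrt2}\Big)^2+\frac{\sqrt2}{\sigma_i}\,(\overline\omega_i-\underline\omega_1)^+ . \tag{4}
$$

**Theorem 3 (Probability matching).** *Under every optimal strategy, the following hold almost surely on $\mathcal E$.*

*(a) Every challenger satisfies $(1+S_i(q))/S(q)\gtrsim p_i(q)$.*

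*(b) If at least one challenger is viable, then*

$$
\sum_{i\ne1}\frac{S_i(q)}{S(q)}\;\asymp\;\sum_{i\ne1}p_i(q).
$$

*(c) If challenger $i$ is viable, and either $d=2$ or $\rho\ge\rho_i$, then $S_i(q)/S(q)\asymp p_i(q)$.*

*Proof.* The lower bound inserts a staged trial of the challenger into the optimal strategy. The upper bounds bring the leader's units forward or delete the challenger. See Appendices B.5–B.7. ∎

The economic reason is as follows. Another doubling of challenger $i$ costs about $S_i(q)$, and a success is worth about $S(q)$. Later doublings are far more expensive than the first, but a staged trial pays for them only after good news. The trial therefore breaks even when $S_i(q)$ is about $p_i(q)S(q)$.

### 3.3 Power Laws for Deployment

For $0\le x<1$, set

$$
R_i(x)=\frac1{2\sigma_i^2}\left[\frac{x}{1-x}(\omega_1-\omega_i)^2+\big((\omega_1-\overline\omega_i)^+\big)^2\right].
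$$

On $\mathcal E$, this function increases to infinity, and viability is equivalent to $R_i(0)<1-\omega_1$. For a viable challenger, let $\kappa_i\in(0,1)$ be the unique solution of

$$
(1-\omega_i)\,\kappa_i+R_i(\kappa_i)=1-\omega_1 . \tag{5}
$$

For any other challenger, set $\kappa_i=0$.

**Theorem 4 (Deployment exponents).** *Under every optimal strategy, the following hold almost surely on $\mathcal E$.*

*(a) Every challenger satisfies $Z_i(q)\ge q^{\kappa_i-o(1)}$. In particular, no viable challenger is ever abandoned.*

*(b) With $\gamma=\max_{i\ne1}(1-\omega_i)\kappa_i$, we have $1+\sum_{i\ne1}S_i(q)=q^{\gamma+o(1)}$. Moreover,*

$$
Z_i(q)=q^{\kappa_i+o(1)}
$$

*for every challenger that attains this maximum, which is automatic if $d=2$, and for every challenger with $\rho\ge\rho_i$.*

*(c) A hopeless challenger $i$ is built only finitely often, provided that all challengers are hopeless or $\rho\ge\rho_i$.*

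*Proof.* See Appendix B.7. ∎

If the prior of a challenger does not exclude the leader's exponent, then (3) holds automatically. Such a challenger is built forever, however poor its true exponent.

### 3.4 A Closed-Form Index for Known Exponents

When the exponents are known, define

$$
M_i(q)=C_i(Z_i(q))\,\big(Z_i(q)/q\big)^{\omega_i^*}.
$$

This is the current cost, extrapolated to market scale along the effective exponent.

> **Algorithm 1: Market-scale index strategy.** At each step $q$, build one unit of a technology with the smallest $M_i(q)$.

**Corollary 5.** *Suppose that all exponents are known and $\omega_1$ is the unique largest. Then*

$$
\kappa_i=\frac{(\omega_i^*-\omega_1)^+}{\omega_i^*-\omega_i}.
$$

*Under the hypotheses of Theorem 3(c), every optimal strategy satisfies $M_i(q)\asymp\ell(q)$ almost surely. For every $d$, Algorithm 1 almost surely gives $Z_1(q)/q\to1$ and $Z_i(q)=q^{\kappa_i+o(1)}$ for all challengers.*

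*Proof.* See Appendix B.8. ∎

## 4 Application to Competing Battery Technologies

BKP use the battery exponent $0.421$ and annual volatility $0.103$. If experience grows at rate $0.2$ per year, this volatility corresponds to $\sigma\approx0.23$ in (1). Consider a leader with $\omega_1=0.421$ and one hypothetical rival chemistry with $\sigma_2=0.23$. Table 1 reports $\kappa_2$.

**Table 1: Deployment exponent of the rival technology.**

| True exponent $\omega_2$ | 0.10 | 0.20 | 0.30 | 0.40 |
|---|---|---|---|---|
| $\omega_2$ known | 0 | 0.09 | 0.46 | 0.90 |
| $\omega_2$ unknown, $\overline\omega_2\ge0.421$ | 0.26 | 0.38 | 0.57 | 0.90 |

A rival with a known exponent is eventually abandoned if that exponent is below about $0.17$, and is kept forever if it is above. For example, a rival known to have exponent $0.30$ should grow at 46% of the market's growth rate in the long run. These numbers illustrate the limiting exponents. They are not forecasts for a finite horizon.

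## 5 Discussion

### 5.1 Concentration and Diversification

BKP find that optimal portfolios concentrate and favor volatile technologies. Under exponential growth, concentration survives in market shares, since the leader's share tends to one. In absolute terms, every viable challenger grows exponentially in calendar time. No risk aversion is needed for this.

The preference for volatility takes an exact form, as the exponent $\kappa_i$ of a viable challenger increases with $\sigma_i$. It does not depend on the discount rate, the initial costs or the leader's volatility. It depends on the prior only through $\overline\omega_i$.

### 5.2 Public Policy Implications

Within the model, a forecast that a technology will probably lose is a reason to give it a small budget share, and Theorem 3 gives the order of that share. The trial used in the proof also suggests a design: support continues while costs stay below a schedule that falls by a fixed percentage per doubling. Such a program usually ends in failure even when it is worth starting.

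### 5.3 Opportunities for Future Work

We have not determined whether the condition $\rho\ge\rho_i$ can be removed for $d\ge3$. The obstacle is that news about one challenger may help in scheduling another. We also leave open whether a challenger with equality in (3) is eventually abandoned, and what the exact logarithmic factors are. Correlated technologies and shocks to idle technologies lie outside the model.

## 6 Conclusion

Exponential demand growth puts the innovation portfolio problem beyond the Gittins index theorem, but its long-run behavior remains tractable. For independent Gaussian experience curves with a unique largest exponent, every optimal strategy finds the best technology and keeps every viable challenger in production. When there is a viable challenger, the challengers' share of the budget matches their chance of success up to logarithmic factors.

## A Model Assumptions

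**Table A1: Standing assumptions.**

| Name | Description |
|---|---|
| Costs | Costs follow (1) with known $\sigma_i>0$ and change only through deployment. |
| Exponents | Each prior has a closed interval in $[0,1)$, possibly a point, as its support. |
| Independence | All exponents and Brownian motions are independent. |
| Demand | Cumulative demand grows exponentially, except in Proposition 2. |
| Information | The price of each technology's next unit is observed. |
| Objective | Expected discounted cost is minimized, and its minimum is finite. There are no switching costs. |

## B Proofs

Throughout, $n=\log q$, and $K$ denotes a finite constant that may change from line to line. It is deterministic in bounds on probabilities and expectations, and may be random in almost sure statements.

We fix an optimal strategy $\zeta$. For a set $A$ of technologies, write $S_A=\sum_{j\in A}S_j$ and $X_A(q)=S_A(2q)-S_A(q)$. The subscript $-i$ denotes all technologies except $i$.

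Let $\mathcal F^i_z$ be generated by the costs of technology $i$ at integers up to $z$. The posterior of $\omega_i$ given $\mathcal F_z^i$ is

$$
\nu_{i,z}(dw)\propto\exp\Big(-\frac{w\log(C_i(z)/c_i)}{\sigma_i^2}-\frac{w^2\log(z/z_i)}{2\sigma_i^2}\Big)\nu_i(dw). \tag{B1}
$$

Decisions use only observed costs. Given $\mathcal F_q$, the technologies are therefore independent, with posteriors $\nu_{i,Z_i(q)}$ and fresh Brownian increments.

### B.1 Cost paths

**Lemma 6.** *Almost surely, for every $\varepsilon>0$ there is $K$ such that, for all large $q$ and $z_i\le y\le y'\le10q$,*

$$
\Big|\log\frac{C_i(y')}{C_i(y)}+\omega_i\log\frac{y'}y\Big|\le\varepsilon\log\frac{y'}y+K\log n. \tag{B2}
$$

*Consequently, uniformly over integers in this range,*

$$
C_i(y)=y^{-\omega_i}q^{o(1)},\qquad \frac{y'C_i(y')}{yC_i(y)}\gtrsim\Big(\frac{y'}y\Big)^{(1-\omega_i)/2},\qquad 1+T_i(y)\asymp yC_i(y). \tag{B3}
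$$

*Proof.* For each integer $k\ge0$,

$$
\mathbb P\Big(\sup_{u\ge0}\big(|B_i(k+u)-B_i(k)|-\varepsilon u\big)>\varepsilon^{-1}\log(k+2)\Big)\le2(k+2)^{-2}.
$$

Apply the Borel–Cantelli lemma, take $k=\lfloor\log(y/z_i)\rfloor$, and rescale $\varepsilon$. This gives (B2), and with it the first two parts of (B3).

For the last part, sum the bound $C_i(x)\lesssim C_i(y)(y/x)^{(1+\omega_i)/2}$ over $x<y$, and note that $yC_i(y)\gtrsim1$. Conversely, if $y\ge2z_i$, at least $y/3$ terms of $T_i(y)$ have $x\ge y/2$, and each is $\asymp C_i(y)$. If $y<2z_i$, then $yC_i(y)$ is bounded. ∎

### B.2 Two interchange inequalities

A *trial* of technology $i$ at step $q$ builds consecutive units of $i$. It decides when to stop from $\mathcal F_q$ and the costs it reveals, and it stops at the latest at experience $4q$. It is *completed* if it reaches $4q$. Set $\eta=2^{-\rho}(1-2^{-\rho})$ and $K_0=2/(1-2^{-\rho})$.

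**Lemma 7.** *(i) For any trial of technology $i$ at step $q$, with undiscounted cost $W$,*

$$
\eta\,\mathbb E\big[X_{-i}(q);\ \text{the trial is completed}\big]\le\mathbb E W .
$$

*(ii) Let $H=\max\{C_i(z):Z_i(q)\le z<4q\}$. Let $D_q$ be the event that $C_j(z)<K_0H$ for some $j\ne i$ and $Z_j(q)\le z\le10q$, where $z$ ranges over integers. Then*

$$
\eta\,\mathbb E\big[X_{-i}(q);D_q^c\mid\mathcal F_q\big]\le8q\,\mathbb E\big[H;D_q\mid\mathcal F_q\big].
$$

Here $X_{-i}(q)$ is the spending of the unmodified strategy $\zeta$, evaluated on the same cost paths as the trial.

*Proof.* Follow $\zeta$ until step $q$ and run the trial. Then resume $\zeta$ from where it was interrupted, skipping units that are already built. This is a strategy, because it always knows what the simulated $\zeta$ knows.

Suppose that the trial builds $N$ units, numbered $k=0,\dots,N-1$. Unit $k$ is now built at step $q+k$. Under $\zeta$, it is built at a step $t_k\in[q+k,\infty]$, and we set $\beta(\infty)=0$. A unit of another technology that $\zeta$ builds at step $t\ge q$ is delayed by $N(t)=(Z_i(q)+N-Z_i(t))^+$ steps. No other unit moves. With

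$$
v(t)=\mathbf 1\{I(t)\ne i\}\,\big[\beta(t)-\beta(t+N(t))\big],
$$

the cost $J$ changes by $\mathrm{Loss}-\mathrm{Gain}$, where

$$
\mathrm{Loss}=\sum_{k<N}\big[\beta(q+k)-\beta(t_k)\big]C_i(Z_i(q)+k),\qquad \mathrm{Gain}=\sum_{t\ge q}v(t)C(t).
$$

We have $0\le\mathrm{Gain}\le J$, and we may run the trial on any event in $\mathcal F_q$. Optimality therefore gives

$$
\mathbb E[\mathrm{Gain}\mid\mathcal F_q]\le\mathbb E[\mathrm{Loss}\mid\mathcal F_q]. \tag{B4}
$$

(i) If the trial is completed and $t<2q$, then $N(t)\ge4q-t>t$. Hence $\mathrm{Gain}\ge\eta\beta(q)X_{-i}(q)$ on this event. Since $\mathrm{Loss}\le\beta(q)W$, the claim follows.

(ii) Use the trial that always continues to $4q$. Let $m_k$ count the steps $t\in[q,\min(t_k,10q))$ with $I(t)\ne i$. If $t$ is the $(m+1)$-th step since $q$ with $I(t)\ne i$, then

$$
v(t)=\sum_{k:\,t_k>t}\big[\beta(q+k+m)-\beta(q+k+m+1)\big]. \tag{B5}
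$$

Summing over $t<10q$ and telescoping in $m$ gives

$$
\sum_{q\le t<10q}v(t)=\sum_{k<N}\big[\beta(q+k)-\beta(q+k+m_k)\big].
$$

If $t_k\le10q$, then $q+k+m_k=t_k$. Otherwise, $q+k+m_k\ge10q\ge2(q+k)$. In both cases, the $k$-th term is at least $(1-2^{-\rho})[\beta(q+k)-\beta(t_k)]$. On $D_q^c$, it follows that

$$
\mathrm{Loss}\le\tfrac12K_0H\sum_{q\le t<10q}v(t)\le\tfrac12\,\mathrm{Gain}.
$$

Thus $\mathrm{Gain}-\mathrm{Loss}\ge\frac12\eta\beta(q)X_{-i}(q)$ on $D_q^c$. On $D_q$, we have $\mathrm{Gain}-\mathrm{Loss}\ge-4q\beta(q)H$. Now apply (B4). ∎

### B.3 Proof of Theorem 1

Take $q=2^m$ and a budget $b=2^l$, with $l\ge1$. Consider the trial that builds each next unit of $i$ as long as doing so keeps $T_i$ at most $b$. Its cost is at most $b$, and it is completed whenever $T_i(4q)\le b$. By Lemma 7(i) and Markov's inequality,

$$
\mathbb P\big(T_i(4q)\le b,\ X_{-i}(q)>m^2l^2b\big)\le\frac1{\eta m^2l^2}.
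$$

Almost surely, only finitely many of these events occur. The least $l$ with $2^l\ge T_i(4q)$ is $O(m)$ by (B3). Hence $X_{-i}(q)\lesssim T_i(4q)$ along powers of two. Summing over powers of two and using Lemma 6 gives $S(q)\lesssim T_i(q)$ for all $q$.

Taking $i=1$, we obtain $Z_j(q)^{1-\omega_j}\le q^{1-\omega_1+o(1)}$ for every $j$, again by (B3). This proves the theorem. ∎

We record that, almost surely on $\mathcal E$, there is $\varepsilon_0>0$ such that

$$
Z_i(q)\le q^{1-\varepsilon_0}\ \text{ for } i\ne1 \text{ and large } q,\qquad \ell(q)=q^{-\omega_1+o(1)},\qquad S(q)\asymp q\,\ell(q). \tag{B6}
$$

### B.4 Forecast probabilities

For a fixed technology $i$ and $L>0$, let

$$
F_w(\Delta,L)=\frac{((\Delta-wL)^+)^2}{2\sigma_i^2L}.
$$

This function is convex and positively homogeneous in $(\Delta,L)$, and hence subadditive. On each cone $\{\Delta\le KL\}$ it is Lipschitz, uniformly in $w\in[0,1]$.

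For experience $z$, a target experience $y>z$ and a target price $\lambda>0$, put $\Delta=\log(C_i(z)/\lambda)$ and $L=\log(y/z)$. Define

$$
\Pi_i(z,y,\lambda)=\int e^{-F_w(\Delta,L)}\,\nu_{i,z}(dw),\qquad G_i(z,y,\lambda)=y\lambda\,\Pi_i(z,y,\lambda).
$$

The function $\Pi_i$ is nondecreasing in $\lambda$, and $G_i$ increases continuously from $0$ to $\infty$. The standard bounds on Gaussian tails give

$$
\frac{\Pi_i(z,y,\lambda)}{K(1+\Delta^+/\sqrt L)}\le\mathbb P\big(C_i(y)\le\lambda\mid\mathcal F^i_z\big)\le\Pi_i(z,y,\lambda). \tag{B7}
$$

We abbreviate $G_i(q)=G_i(Z_i(q),q,\ell(q))$. By (B6) and (B7), almost surely on $\mathcal E$,

$$
G_i(q)\asymp p_i(q)\,S(q). \tag{B8}
$$

**Lemma 8.** *Almost surely on $\mathcal E$, the following hold for each challenger $i$ and each $\varepsilon>0$, uniformly over $z\le q^{1-\varepsilon}$, whenever $\lambda=q^{-\omega_1+o(1)}$.*

*(i) If $z'\asymp z$, $y\asymp q$ and $\lambda'\asymp\lambda$, then $G_i(z',y,\lambda')\asymp G_i(z,q,\lambda)$.*

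*(ii) With $x=\log z/\log q$, we have $\Pi_i(z,q,\lambda)=q^{-R_i(x)+o(1)}$.*

*(iii) Let $w_i=\min(\omega_1,\overline\omega_i)$. For each $\varepsilon'>0$, the range $w<w_i-\varepsilon'$ contributes a vanishing fraction of $\Pi_i(z,q,\lambda)$.*

*Proof.* (i) By (B2), the quantities $\Delta$, $L$ and the exponent in (B1) all change by $O(\log n)$. Since $L\ge\varepsilon n$ and $\Delta=O(n)$, the pair $(\Delta,L)$ stays in a cone on which $F_w$ is Lipschitz.

(ii) and (iii). We have $\log C_i(z)=-\omega_ixn+o(n)$, and every neighborhood of $\omega_i$ has positive prior mass. Hence (B1) gives, uniformly in $w$,

$$
\frac{d\nu_{i,z}}{d\nu_i}(w)=\exp\Big(-\frac{nx(w-\omega_i)^2}{2\sigma_i^2}+o(n)\Big).
$$

Also $\Delta=(\omega_1-x\omega_i)n+o(n)$ and $L=(1-x)n$. Therefore $\Pi_i=\int e^{-nf_x(w)+o(n)}\nu_i(dw)$, where

$$
2\sigma_i^2f_x(w)=x(w-\omega_i)^2+\frac{\big((\omega_1-x\omega_i-(1-x)w)^+\big)^2}{1-x}.
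$$

Let $a=(\omega_1-x\omega_i)/(1-x)\ge\omega_1$. For $w\le a$, expanding the squares gives

$$
2\sigma_i^2f_x(w)=\frac{x}{1-x}(\omega_1-\omega_i)^2+(w-\omega_1)^2 .
$$

For $w\ge a$, the function $f_x$ is nondecreasing. Its minimum over the support is thus $f_x(w_i)=R_i(x)$. For $w<w_i-\varepsilon'$, it exceeds this minimum by at least $\varepsilon'^2/(2\sigma_i^2)$. Both claims follow, since the $f_x$ are equicontinuous and every neighborhood of $w_i$ has positive prior mass. ∎

### B.5 The lower bound

#### B.5.1 A staged trial

**Lemma 9.** *Let $z\le q$ and $b\ge zC_i(z)$, and let $\lambda$ solve $G_i(z,4q,\lambda)=b$. There is a stopping rule for building technology $i$ from experience $z$, using only its own costs, such that conditionally on $\mathcal F^i_z$:*

- *its expected cost is at most $Knb$;*
- *it reaches experience $4q$ with probability at least $b/(Kn^{3/2}q\lambda)$.*

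*The constant $K$ depends only on $\sigma_i$.*

*Proof.* Write $\Pi=\Pi_i(z,4q,\lambda)=b/(4q\lambda)$. Put $L=\log(4q/z)\in[1,3n]$, $\Delta=\log(C_i(z)/\lambda)$ and $a=\Delta/L$. Since $\Pi\le1$, we have $4q\lambda\ge b\ge zC_i(z)$, and so $a\le1$.

At experience $y=z,\dots,4q-1$, build the next unit if

$$
C_i(y)\le e\,C_i(z)\,(y/z)^{-a}, \tag{B9}
$$

and stop at the first failure.

*Cost.* Let $u=\log(y/z)$. Given $\omega_i=w$, Chernoff's bound with parameter $(a-w)^+/\sigma_i^2\le\sigma_i^{-2}$ shows that (B9) holds with probability at most

$$
\exp\big(\sigma_i^{-2}-(u/L)F_w(\Delta,L)\big).
$$

Since $u/L\le1$, Jensen's inequality bounds the posterior average of this expression by $K\Pi^{u/L}$. The expected payment at experience $y$ is therefore at most

$$
K\,C_i(z)\,e^{-au}\,\Pi^{u/L}=\frac Ky\,\big(zC_i(z)\big)^{1-u/L}\big(4q\lambda\Pi\big)^{u/L}\le\frac{Kb}y .
$$

Summing over $y$ gives the first claim.

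*Completion.* By (B7) and $a\le1$, the event $C_i(4q)\le\lambda$ has probability at least $\Pi/(K\sqrt L)$. Given $\omega_i$ and $C_i(4q)$, the log-cost path is its chord plus $\sigma_i$ times a Brownian bridge of length $L$. On this event, the chord lies below $\log C_i(z)-au$. The bridge stays below $1/\sigma_i$ with probability

$$
1-e^{-2/(\sigma_i^2L)}\ge\frac1{KL},
$$

and in that case (B9) never fails. Multiplying the two probabilities gives the second claim. ∎

#### B.5.2 Proof of Theorem 3(a)

Let $q$, $z$ and $b$ be powers of two with $z_i\le z\le q$ and $1\le b\le q$. Let $\lambda_{z,b}$ solve $G_i(z,4q,\lambda_{z,b})=b$.

Consider the following trial at step $q$. If $Z_i(q)>z$, do nothing. Otherwise, build up to experience $z$ as long as $T_i$ stays at most $b$. If $T_i(z)\le b$ and $zC_i(z)\le b$, continue with the rule of Lemma 9. The expected cost of this trial is at most $Knb$. Define

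$$
U=\{Z_i(2q)\le z,\ T_i(z)\le b,\ zC_i(z)\le b\}.
$$

Everything that $\zeta$ does before taking technology $i$ beyond $z$ is determined by $\mathcal F_z^i$ and the other technologies. The same is therefore true of $X_{-i}(q)\mathbf 1_U$. By independence, Lemma 9 remains valid when we also condition on the other technologies. Lemma 7(i) now gives

$$
\mathbb E\Big[\frac{X_{-i}(q)}{q\,\lambda_{z,b}};\,U\Big]\le Kn^{5/2}.
$$

For each $q$, there are $O(n^2)$ pairs $(z,b)$. By Markov's inequality and the Borel–Cantelli lemma, almost surely, for all large $q=2^m$ and all pairs for which $U$ holds,

$$
\lambda_{z,b}\ge\frac{X_{-i}(q)}{q\,n^6}. \tag{B10}
$$

Now work on $\mathcal E$, and let $q'$ be any large step. Choose $q=2^m$ with $2q\le q'<4q$. Let $z$ be the least power of two with $z\ge Z_i(q')$. Let $b$ be the least power of two with $b\ge\max\{1,T_i(z),zC_i(z)\}$. By Lemma 6 and (B6), we have $z,b\le q$ and $b\asymp1+S_i(q')$. The event $U$ holds by construction.

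Technology 1 takes all but $o(q)$ of the steps in $[q,2q)$, so $X_{-i}(q)\gtrsim q\,\ell(q')$. Thus (B10) gives $\lambda_{z,b}\ge n^{-K}\ell(q')$. By monotonicity and Lemma 8(i),

$$
1+S_i(q')\asymp b=G_i(z,4q,\lambda_{z,b})\ge G_i\big(z,4q,n^{-K}\ell(q')\big)\asymp G_i(q'). \tag{B11}
$$

In view of (B8), this is Theorem 3(a). ∎

### B.6 Upper bounds

**Lemma 10.** *Let $A$ be the set of all challengers, or let $A=\{i\}$ with $\rho\ge\rho_i$. Almost surely on $\mathcal E$, there are $K$ and $\varepsilon>0$ such that, for all large $q=2^m$,*

$$
X_A(q)\le n^K\sum_{j\in A}G_j(q)+q^{-\varepsilon}\big(1+S_A(q)\big).
$$

#### B.6.1 Proof for the set of all challengers

Apply Lemma 7(ii) to technology 1. By the conditional Markov inequality and the Borel–Cantelli lemma, almost surely, for all large $q=2^m$,

$$
X_A(q)\mathbf 1_{D_q^c}\le Km^2q\,\mathbb E[H;D_q\mid\mathcal F_q].
$$

On $\mathcal E$, we have $H=q^{-\omega_1+o(1)}$, while $C_j(z)\ge q^{-\omega_j-o(1)}$ for all $z\le10q$. Hence $D_q$ fails for large $q$.

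It remains to bound the conditional expectation. If $Z_1(q)\ge q/2$, then $H\le\ell(q)e^Y$, where $Y$ is $\sigma_1$ times the maximum of a fresh Brownian motion on $[0,\log8]$. The variable $Y$ has all exponential moments and is conditionally independent of the challengers.

For a challenger $j$, put

$$
\Delta=\log\frac{C_j(Z_j(q))}{\ell(q)},\qquad L=\log\frac{10q}{Z_j(q)},\qquad\theta=\frac{\Delta^+}{\sigma_j^2L}.
$$

Condition on $Y$ and $\omega_j=w$. Apply Doob's inequality to the negative powers of $C_j$, which are submartingales, and optimize the power. The probability that $C_j$ falls below $K_0\ell(q)e^Y$ by experience $10q$ is then at most

$$
\exp\big(-F_w(\Delta-Y-\log K_0,L)\big)\le(K_0e^Y)^\theta\,e^{-F_w(\Delta,L)},
$$

where the last step uses convexity. By (B6), $\theta$ stays bounded as $q\to\infty$. Integrating over $Y$ and $w$ and summing over $j$ gives

$$
q\,\mathbb E[H;D_q\mid\mathcal F_q]\lesssim\sum_{j\in A}G_j(Z_j(q),10q,\ell(q)).
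$$

Lemma 8(i) completes the proof. ∎

#### B.6.2 Proof for a single challenger

*Step 1: the problem without technology $i$.* Let $V(t,\xi)$ be the minimal expected cost from step $t$ onward when $i$ is unavailable and the other technologies are in state $\xi$. Here $t$ enters only through the discount factors. Let $V_t$ be its value along $\zeta$. Put

$$
\mu_0=\frac{\sigma_1^2}2-\underline\omega_1,\qquad\Lambda(t)=\ell(t)\,\big(t/Z_1(t)\big)^{\mu_0}.
$$

We have $-1<\mu_0<\rho-1$ and $1\le Z_1(t)\le t$. Using technology 1 forever therefore gives

$$
V_t\le\ell(t)\sum_{k\ge0}(t+k)^{-\rho}\Big(\frac{Z_1(t)+k}{Z_1(t)}\Big)^{\mu_0}\le K_1t^{1-\rho}\Lambda(t) \tag{B12}
$$

for a deterministic $K_1\ge1$.

If $I(t)\ne i$, Bellman's equation gives $V_t\le\beta(t)C(t)+\mathbb E[V_{t+1}\mid\mathcal F_t]$. If $I(t)=i$, the state $\xi$ does not move. Since $\beta(u+1)\ge(1-\rho/t)\beta(u)$ for $u\ge t$, we then have

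$$
V_t-V_{t+1}\le\rho V_t/t\le\rho K_1\beta(t)\Lambda(t).
$$

Let $\tau$ be the first $t\ge q$ with $C_i(Z_i(t))\le2\rho K_1\Lambda(t)$. Summing the preceding inequalities up to $\tau\wedge T$ gives

$$
V_q\le\mathbb E\Big[\sum_{q\le t<\tau\wedge T}\big(1-\tfrac12\mathbf 1\{I(t)=i\}\big)\beta(t)C(t)+V_{\tau\wedge T}\,\Big|\,\mathcal F_q\Big].
$$

Optimality of $\zeta$ gives $\mathbb E[\sum_{t\ge q}\beta(t)C(t)\mid\mathcal F_q]\le V_q$. Also, $\ell(t)Z_1(t)^{-\mu_0}$ is a supermartingale, so (B12) implies $\mathbb E[V_T\mid\mathcal F_q]\to0$. Letting $T\to\infty$, we obtain

$$
\tfrac12\,\beta(2q)\,\mathbb E\big[X_i(q);\tau\ge2q\mid\mathcal F_q\big]\le\mathbb E\big[V_\tau;\tau<\infty\mid\mathcal F_q\big]. \tag{B13}
$$

*Step 2: bounding the right-hand side.* Condition on $\mathcal F_q$ and on all exponents. For $0\le\theta\le\sqrt2/\sigma_i$, set

$$
\mu=\tfrac12(1+\theta)^2\sigma_1^2-(1+\theta)\underline\omega_1,\qquad\mu'=\theta\omega_i+\tfrac12\theta^2\sigma_i^2 .
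$$

Each step moves only one technology, so

$$
Q_t=\ell(t)^{1+\theta}Z_1(t)^{-\mu}\;C_i(Z_i(t))^{-\theta}Z_i(t)^{-\mu'}
$$

is a nonnegative supermartingale. We have $(1+\theta)\mu_0\le\mu$ and $\mu'\ge0$. By (4), we also have $1+\mu+\mu'\le\rho_i\le\rho$. On $\{\tau<\infty\}$, it follows from (B12) and the definition of $\tau$ that

$$
V_\tau\le K\tau^{1-\rho}\Lambda(\tau)^{1+\theta}C_i(Z_i(\tau))^{-\theta}\le K\tau^{1-\rho+\mu+\mu'}Q_\tau\le Kq^{1-\rho+\mu+\mu'}Q_\tau .
$$

Put $\Delta=\log(C_i(Z_i(q))/\ell(q))$ and $L=\log(q/Z_i(q))$. If $Z_1(q)\ge q/2$, optional stopping bounds the conditional expectation of $V_\tau\mathbf 1\{\tau<\infty\}$ by

$$
Kq^{1-\rho}\,\ell(q)\,e^{-\theta\Delta+\mu'L}.
$$

Choose $\theta=\min\{(\Delta/L-\omega_i)^+/\sigma_i^2,\ \sqrt2/\sigma_i\}$. The exponential equals $e^{-F_{\omega_i}(\Delta,L)}$ if the first term is the minimum. Otherwise, it is at most $e^{-L}=Z_i(q)/q$. Averaging over the posterior and using (B13), we find that on $\{Z_1(q)\ge q/2\}$,

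$$
\mathbb E\big[X_i(q);\tau\ge2q\mid\mathcal F_q\big]\le K\big(G_i(q)+Z_i(q)\ell(q)\big).
$$

*Step 3: the almost sure bound.* On $\mathcal E$, (B3) and (B6) show that for large $q$ we have $\tau\ge2q$ and

$$
Z_i(q)\ell(q)\le q^{-(\omega_1-\omega_i)+o(1)}\big(1+S_i(q)\big).
$$

The conditional Markov inequality and the Borel–Cantelli lemma along $q=2^m$ complete the proof. ∎

### B.7 Proofs of Theorem 4 and Theorem 3(b), (c)

We work almost surely on $\mathcal E$.

#### B.7.1 Exponents

Let $x_i=\log Z_i(q)/\log q$. By (B3), (B11) and Lemma 8(ii),

$$
(1-\omega_i)x_i+R_i(x_i)\ge1-\omega_1-o(1).
$$

The left-hand side is strictly increasing in $x_i$, so $\liminf x_i\ge\kappa_i$. This is Theorem 4(a). Applying Lemma 8(ii) again gives

$$
G_i(q)\le q^{1-\omega_1-R_i(\kappa_i)+o(1)}. \tag{B14}
$$

The exponent $1-\omega_1-R_i(\kappa_i)$ equals $(1-\omega_i)\kappa_i$ for a viable challenger. It is nonpositive otherwise, and negative for a hopeless challenger.

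Let $A$ be as in Lemma 10. Since $\prod_m(1+2^{-\varepsilon m})<\infty$, iterating that lemma gives

$$
1+S_A(q)\le K\Big(1+\sum_{m:\ q_0\le2^m\le q}m^K\sum_{j\in A}G_j(2^m)\Big). \tag{B15}
$$

Together with (B14) and Theorem 4(a), this yields

$$
1+S_A(q)=q^{\gamma_A+o(1)},\qquad\gamma_A=\max_{j\in A}(1-\omega_j)\kappa_j .
$$

Since $1+S_j(q)=Z_j(q)^{1-\omega_j}q^{o(1)}$, Theorem 4(b) follows.

If every member of $A$ is hopeless, the series in (B15) converges and $S_A$ is bounded. As $T_j(z)\to\infty$, each $Z_j$ with $j\in A$ is then bounded. This proves Theorem 4(c). ∎

#### B.7.2 Logarithmic precision

Let $A$ be as in Lemma 10, and suppose that $\gamma_A>0$. By (B8) and (B11), Theorem 3(b) and (c) will follow once we show that

$$
S_A(q)\lesssim\sum_{j\in A}G_j(q).
$$

By (B15), for each large $q$ there are $j\in A$ and $q'\le q$ with $G_j(q')\gtrsim S_A(q)=q^{\gamma_A+o(1)}$. By (B14), this $j$ is viable and $q'=q^{1-o(1)}$. Inequality (B11) gives

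$$
1+S_j(q')\gtrsim G_j(q')\gtrsim1+S_j(q).
$$

By (B3), the experience $z=Z_j(q')$ therefore satisfies $z\asymp Z_j(q)$. In view of Lemma 8(i), it remains to prove

$$
G_j(z,q,\ell(q))\gtrsim G_j(z,q',\ell(q')). \tag{B16}
$$

Put $\Delta=\log(C_j(z)/\ell(q'))$, $L=\log(q'/z)$ and $u=\log(q/q')=o(n)$. By (B2),

$$
\log\frac{\ell(q')}{\ell(q)}=\omega_1u+r,\qquad|r|\le\varepsilon u+O(\log n)\quad\text{for every }\varepsilon>0 .
$$

Subadditivity and the Lipschitz property give

$$
F_w(\Delta+\omega_1u+r,\,L+u)\le F_w(\Delta,L)+uF_w(\omega_1,1)+K|r|,
$$

where $K$ does not depend on $\varepsilon$. Hence

$$
G_j(z,q,\ell(q))\ge q'\ell(q')\,e^{-(K+1)|r|}\int e^{u[1-\omega_1-F_w(\omega_1,1)]}\,e^{-F_w(\Delta,L)}\,\nu_{j,z}(dw).
$$

Viability says that $F_{w_j}(\omega_1,1)=R_j(0)<1-\omega_1$. We can thus choose $\varepsilon'>0$ such that the square bracket is at least $\varepsilon'$ for all $w\ge w_j-\varepsilon'$. By Lemma 8(iii), these $w$ eventually contribute at least half of $\Pi_j(z,q',\ell(q'))$. Taking $\varepsilon=\varepsilon'/(K+1)$ proves (B16). ∎

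### B.8 Proof of Corollary 5

For known exponents, $R_i(x)=(\omega_1-\omega_i)^2/(2\sigma_i^2(1-x))$. The equation defining $\omega_i^*$ shows that viability is equivalent to $\omega_i^*>\omega_1$. Substitution in (5) then gives the formula for $\kappa_i$.

The same equation gives $G_i(Z_i(q),q,M_i(q))=Z_i(q)C_i(Z_i(q))$. Under the hypotheses of Theorem 3(c), this is $\asymp G_i(Z_i(q),q,\ell(q))$. Since $G_i(z,q,\lambda)/\lambda$ is nondecreasing in $\lambda$, we obtain $M_i(q)\asymp\ell(q)$.

Now consider Algorithm 1, and write $x_i=\log Z_i(q)/\log q$. By (B3),

$$
\frac{\log M_i(q)}{\log q}=\phi_i(x_i)+o(1),\qquad\phi_i(x)=-\omega_ix-\omega_i^*(1-x).
$$

Each $\phi_i$ is strictly increasing, and $\phi_1\le\phi_1(1)=-\omega_1$. For a challenger, $\phi_i(\kappa_i)\ge-\omega_1$, with equality if $\kappa_i>0$.

At a step where challenger $i$ is built, $M_i\le M_1$, and so $x_i\le\kappa_i+o(1)$. Hence $\limsup x_i\le\kappa_i<1$ and $Z_1(q)/q\to1$. For large $q$, technology 1 is therefore built at some step in $[q/2,q]$. At that step $M_i\ge M_1$, which gives $x_i\ge\kappa_i-o(1)$. Since $Z_i$ is nondecreasing, the same bound holds at step $q$. ∎

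### B.9 Proof of Proposition 2

Put

$$
h=1-\frac1s,\qquad\theta=\frac{\omega_1^*-\omega_1}{\sigma_1^2},\qquad\mu=\theta\omega_1+\frac{\theta^2\sigma_1^2}2,\qquad b=(1+\theta)\sigma_2^2 .
$$

The equation for $\omega_1^*$ gives $1+\mu=(1+\theta)\omega_1^*$. We take $z_2$ large. The constants below do not depend on $z_2$ or $q$.

Work on the event in $\mathcal F_q$ that $\zeta$ first builds technology 1 at step $q$, and write $Z=q-z_1$. Define

$$
H=\sup_{y\ge Z}C_2(y)(y/Z)^{-b}.
$$

The law of the maximum of a Brownian motion with negative drift gives $\mathbb P(H>xC_2(Z)\mid\mathcal F_q)\le x^{-2(1+\theta)}$ for $x\ge1$. Hence $\mathbb E[H^{1+\theta}\mid\mathcal F_q]\le2C_2(Z)^{1+\theta}$.

Compare $\zeta$ with using technology 2 forever from step $q$. Telescoping as in (B5) shows that this changes the cost by

$$
\Gamma=\sum_{t\ge q:\ I(t)=1}\Big(\sum_{r\ge0}\big[\beta(t+r)-\beta(t+r+1)\big]C_2(Z_2(t)+r)-\beta(t)C(t)\Big).
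$$

By summation by parts, the inner sum is at most $KH\beta(t)(t/q)^b$. The term $t=q$ is thus at most $\beta(q)(KH-c_1)$.

The unit of technology 1 at experience $z_1+u$ is built no earlier than step $q+u$. For $u\ge1$, use the inequality $x-y\le x^{1+\theta}y^{-\theta}$ and the fact that $\beta(t)t^{b(1+\theta)}$ decreases for large $t$. This gives

$$
\frac{\Gamma}{\beta(q)}\le KH-c_1+KH^{1+\theta}\sum_{u\ge1}\frac{\beta(q+u)}{\beta(q)}\Big(1+\frac uq\Big)^{b(1+\theta)}C_1(z_1+u)^{-\theta}.
$$

The two technologies are conditionally independent, and $\mathbb E[C_1(z_1+u)^{-\theta}\mid\mathcal F_q]\le Ku^\mu$. The ratio $\beta(q+u)/\beta(q)$ is at most $\exp(-u/(Kq^h))$ for $u\le q$, and at most $\exp(-u^{1/s}/K)$ for $u>q$. The conditional expectation of the sum is therefore at most $Kq^{h(1+\mu)}$.

Optimality requires $\mathbb E[\Gamma\mid\mathcal F_q]\ge0$, so

$$
c_1\le KC_2(Z)+K\big(C_2(Z)\,q^{h\omega_1^*}\big)^{1+\theta}.
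$$

Technology 1 can thus be built only if $C_2(Z)Z^{h\omega_1^*}\ge1/K$ for some $Z\ge z_2$. With $\delta=\omega_2-h\omega_1^*>0$, this requires

$$
\sup_{u\ge0}\big(\sigma_2B_2(u)-\delta u\big)\ge\delta\log z_2-\log K .
$$

The supremum is almost surely finite and its law does not depend on $z_2$. The probability of this event therefore tends to zero as $z_2\to\infty$. ∎
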